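# Is Reproduction Bias Unavoidable? A Conditional Bound on the Expressions a Constant-Depth Transformer Can Recover

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural symbolic regression (NSR) uses pre-trained Transformers to turn numerical data into expressions. Experiments show that these models mostly return expressions from their training data. We prove that, on a simple task, no training method can give them a large range of correct answers. The target is a sum of some of $d$ variables, and the inputs are Gaussian with a randomly rotated power-law covariance of exponent greater than one. Assume that nonuniform $\mathsf{TC}^0\ne\mathsf{NC}^1$. Then, for every $\varepsilon>0$ and infinitely many $d$, a constant-depth, polynomial-size, log-precision Transformer that draws $B$ samples recovers at most $B\cdot2^{d^\varepsilon}$ of the $2^d-1$ targets in their standard token order. This holds even for exponentially large $B$, so sampling is almost as costly as blind search. In contrast, given polynomially many data points, a loop that keeps subtrees according to their verified $R^2$ recovers every target in polynomially many rounds. Our main tool shows, under the same assumption, that threshold circuits cannot distinguish these inputs from inputs confined to $d^\varepsilon$ dimensions.

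## 1. Introduction

Symbolic regression seeks an expression that explains a numerical dataset. NSR methods pre-train a Transformer on synthetic examples and then generate an expression one token at a time (Biggio et al., 2021). Their scientific value depends on recovering expressions that were absent from training.

Sato & Sato (2025) found that this rarely happens, and named the phenomenon **reproduction bias**. In their experiments it persisted under larger training sets and wider beams, while feedback at test time reduced it. They also proved that, unless $\mathsf{TC}^0=\mathsf{NC}^1$, a Transformer cannot always choose the best last token of an expression.

That theorem does not explain the experiments. It concerns one forward pass on an adversarial prefix, whereas a model makes many passes, writes its own prefixes, and receives random data. It is compatible with a model that recovers almost every expression. We therefore ask: *how many different expressions can one Transformer recover, and how does that number grow with test-time computation?*

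We answer this question, up to a subexponential factor, for sums of variables. These expressions are easy to evaluate, and least squares finds them in polynomial time. Nevertheless, under the same complexity assumption, a Transformer recovers at most $2^{d^\varepsilon}$ of them from correlated Gaussian data. The bound holds whichever expressions the model specializes in, so it applies to all training distributions at once.

The proof has two parts. First, although generating an expression is sequential, its likelihood can be computed in parallel by teacher forcing. Hence a constant-depth circuit can test whether the model would generate a given target. Second, such a circuit cannot notice when the inputs are replaced by inputs of very low rank. After that replacement, the labels contain too little information to identify many targets.

Our contributions are the following. The lower bounds assume nonuniform $\mathsf{TC}^0\ne\mathsf{NC}^1$ and hold for infinitely many $d$.

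- We show that threshold circuits cannot distinguish randomly rotated power-law Gaussian inputs from low-rank inputs, given any polynomial number of points.
- We bound the number of expressions recovered in standard token order from $B$ samples by $B\cdot2^{d^\varepsilon}$. This yields a reproduction bound for every prior.
- We separate test-time strategies. Reasoning traces computed in constant depth from the answer and the data leave the bound unchanged. Polynomial-width beam search fails on random sparse targets with noisy labels. Feedback from verified subtrees recovers every target.

## 2. Related Work

**Table 1.** Results on the limits of Transformers in regression.

| Study | Instances | Models | Quantity studied |
|---|---|---|---|
| Sato & Sato (2025) | Worst-case prefixes | $\mathsf{TC}^0$, conditional | One token |
| Gatmiry et al. (2024) | Worst-case linear systems | Linear or ReLU attention | One prediction |
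| Bordelon et al. (2025) | Rotated power-law data | Linear attention | Prediction error |
| This work | Rotated power-law data | $\mathsf{TC}^0$, conditional | Number of recoverable expressions |

Symbolic regression is NP-hard in the worst case (Virgolin & Pissis, 2022). Circuit simulations give worst-case limits on Transformers, including for linear equations (Merrill & Sabharwal, 2023; Feng et al., 2023). With isotropic inputs, enough task diversity leads Transformers from memorization to general linear regression (Raventós et al., 2023). We use the correlated inputs studied by Bordelon et al. (2025).

Recent work limits generation through embedding geometry (Meyer et al., 2026) or bounded private state (Arnon et al., 2026). He et al. (2026) bound the accuracy of Transformers whose chain of thought has a shallow imitator. The traces allowed here may also depend on the hidden target.

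We borrow several ideas. Replacing a matrix by an indistinguishable one that loses information comes from cryptography (Peikert & Waters, 2008). Goldwasser et al. (2010) used it to handle arbitrary distributions of secrets. Degwekar et al. (2016) based finite-field rank indistinguishability on worst-case circuit assumptions, and Appendix A.5 follows that approach. Rotated matrices with matching moments appear in the query lower bounds of Chewi et al. (2023).

Our construction combines a quaternion form of Barrington's theorem (Barrington, 1989; Ablayev et al., 2002) with bidiagonalization (Golub & Kahan, 1965). It was suggested by the inverse problem for periodic Jacobi matrices (Boley & Golub, 1984). To our knowledge, the resulting indistinguishability theorem and the bounds on expression recovery are new.

## 3. Problem Formulation

### 3.1 Synthetic Expressions

For a nonempty set $S=\{j_1<\dots<j_\kappa\}\subseteq[d]$, define an expression and its standard prefix serialization by
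$$e_S=\sum_{j\in S}x_j,\qquad \operatorname{seq}(e_S)=(+,x_{j_1},\dots,+,x_{j_{\kappa-1}},x_{j_\kappa},\mathrm{END}).$$
These expressions contain no constants. Different sets give expressions that differ both structurally and functionally.

### 3.2 Synthetic Dataset Generation

Fix an exponent $\alpha>1$, a noise level $\sigma\ge0$, a number of points $n=n(d)\le\operatorname{poly}(d)$, and a precision $b=b(d)=O(\log d)$. Put $\lambda_j=j^{-\alpha}$. For each dataset, draw a fresh Haar-distributed orthogonal matrix $O$. Then draw, independently for $i\le n$,
$$\mathbf x_i\sim\mathcal N\big(0,\,O^\top\operatorname{diag}(\lambda_1,\dots,\lambda_d)\,O\big),\qquad y_i=e_S(\mathbf x_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2).$$
Let $X$ be the matrix with rows $\mathbf x_i$. The dataset $\mathcal D_S$ consists of $(X,\mathbf y)$, with each entry clipped to $[-2^b,2^b]$ and rounded down to a multiple of $2^{-b}$.

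We call the data *sufficient* if $n\ge d^{2\alpha+3}$ and $b\ge(\alpha+3)\log_2d$. Only our positive results need this condition.

### 3.3 Models

**Definition 3.1 (Shallow generator).** A shallow generator is an autoregressive model $q$ with polynomial vocabulary size and output length. Its next-token probabilities are proportional to nonnegative integers computed from the dataset and the prefix by threshold circuits of constant depth and size $\operatorname{poly}(d)$.

Constant-depth, polynomial-width, log-precision Transformers are shallow generators (Merrill & Sabharwal, 2023). This is the Transformer model used by Sato & Sato (2025). Greedy, top-$k$ and nucleus decoding preserve shallowness. The weights may depend arbitrarily on $d$ and on the training data, so we use the nonuniform form of their assumption.

**Assumption 3.2.** Nonuniform $\mathsf{TC}^0\ne\mathsf{NC}^1$.

Whenever a result holds for infinitely many $d$, that set of dimensions depends only on the fixed parameters and the bounds on depth and size. It does not depend on the weights, prior, training set, or number of samples drawn.

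## 4. Theoretical Analysis of Expression Recovery

We count the targets to which a model assigns appreciable probability when shown their data.

**Definition 4.1 (Repertoire).** For an integer $B\ge1$ and $c>0$, let
$$\operatorname{Rep}(B,c)=\Big\{S:\ \Pr\big[q(\operatorname{seq}(e_S)\mid\mathcal D_S)\ge1/B\big]\ge d^{-c}\Big\}.$$

**Theorem 4.2.** *Under Assumption 3.2, for every shallow generator and all $\varepsilon,c>0$, there are infinitely many $d$ such that*
$$|\operatorname{Rep}(B,c)|\le B\cdot2^{d^\varepsilon}\qquad\text{for every }B\ge1.$$

A model that ignores the data and samples uniformly from $B$ targets already has a repertoire of size $B$. Reading the data therefore gains at most a factor $2^{d^\varepsilon}$. The main step is the following theorem.

**Theorem 4.3.** *Fix $\delta\in(0,1)$. For every large $d$, there is a random $n\times d$ matrix $X'$ of rank at most $d^\delta$ with the following property. Let $\mathcal D'_S$ be the dataset generated with $X'$ in place of $X$. Under Assumption 3.2, for every $C$ there are infinitely many $d$ such that*
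$$\big|\Pr[T(\mathcal D_S)=1]-\Pr[T(\mathcal D'_S)=1]\big|\le d^{-C}$$
*for every $S$ and every threshold circuit $T$ of depth at most $C$ and size at most $d^C$.*

Simply deleting the small eigenvalues would fail, because a circuit can estimate the trace of the covariance. We delete them one at a time, moving some larger eigenvalues to preserve the low moments. We then show that detecting any one deletion suffices to evaluate Boolean formulas.

Theorem 4.2 also bounds the training objective of NSR.

**Corollary 4.4.** *Under Assumption 3.2, for every shallow generator and $\varepsilon>0$, there are infinitely many $d$ such that every prior $p$ on targets satisfies*
$$\mathbb E_{S\sim p}\,\mathbb E\big[-\log_2q(\operatorname{seq}(e_S)\mid\mathcal D_S)\big]\ge H(p)-d^\varepsilon.$$

Here $H(p)$ is the entropy of the prior, which is the best loss attainable without seeing any data. All proofs are in Appendix A.

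## 5. Deriving Reproduction Bias

### 5.1 Reproduction Bias with Correlated Inputs

Recognizing stored expressions from fresh data is easy.

**Proposition 5.1.** *Suppose the data are sufficient. For every polynomial-size set $E$ of targets, there is a shallow generator that, for each $S\in E$, outputs $\operatorname{seq}(e_S)$ on $\mathcal D_S$ with probability $1-o(1)$.*

Now draw $B$ independent outputs from the model on $\mathcal D_S$. Say that $S$ is *recovered* if any of them equals $\operatorname{seq}(e_S)$. This grants the model a perfect final verifier.

**Corollary 5.2.** *Under Assumption 3.2, for every shallow generator and all $\varepsilon,c>0$, the following holds for infinitely many $d$ and every $B$. At most $B\cdot2^{d^\varepsilon}$ targets are recovered with probability at least $d^{-c}$. Consequently, every prior $p$ and training set $E$ satisfy*
$$\Pr_{S\sim p}[S\notin E\text{ and }S\text{ is recovered}]\le d^{-c}+B\cdot2^{d^\varepsilon}\max_{S\notin E}p(S).$$

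For the uniform prior, recovering a constant fraction of targets thus requires $\Omega(2^{d-d^\varepsilon})$ samples, however much training data was used.

For an arbitrary prior, let $E$ consist of $N\ge3$ independent draws. At most $N$ targets have mass above $2\ln N/N$, and each is missed with probability at most $N^{-2}$. With probability at least $1-1/N$, the maximum in the corollary is therefore at most $2\ln N/N$. So if $N\ge2^{2d^\varepsilon}$ and $B$ is polynomial, the probability of a correct and novel answer tends to zero under every prior. Such a training set can still be an exponentially small part of the expression space.

### 5.2 Reproduction Bias with Independent Inputs

With one unary operator, correlations between the variables are unnecessary.

**Theorem 5.3.** *Fix an odd prime $P$. Let all inputs be independent and uniform on $\{2\pi j/P:0\le j<P\}$. Let the targets be $\sin(e_S)$, serialized as $(\sin,\operatorname{seq}(e_S))$, with no label noise. Under Assumption 3.2, the conclusions of Theorem 4.2 and Corollaries 4.4 and 5.2 hold for this task.*

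## 6. Which Test-time Strategies Mitigate the Bias?

We return to the task of Section 3 and consider three further strategies.

**Decoding with a large beam.** Beam search can retain sequences of tiny likelihood, so it needs a separate argument. That argument also allows the summands to be reordered.

**Theorem 6.1.** *Let $\sigma>0$, and let $S$ be uniform among sets of size $\lfloor d^{1/4}\rfloor$. Under Assumption 3.2, for every shallow generator, polynomial beam width and $c>0$, the following holds for infinitely many $d$. With probability at least $1-d^{-c}$, beam search returns neither $\operatorname{seq}(e_S)$ nor any sequence obtained from it by permuting its variable tokens.*

**Hints and reasoning traces.** A model may receive a hint $h(S)$ about the target. It may also be trained to write a trace $\tau_S(\mathcal D)$, followed by a separator, before its answer. We call the trace *shallow* if, for each fixed $S$, it is computed from $\mathcal D$ by threshold circuits whose constant depth and polynomial size bounds do not depend on $S$. Examples include the target's subtrees, their values on the data, and their residuals.

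**Theorem 6.2.** *Suppose the hints have polynomial length and take at most $K$ values, and the trace is shallow. Define the repertoire using $q(\tau_S(\mathcal D_S),\operatorname{seq}(e_S)\mid h(S),\mathcal D_S)$. Under Assumption 3.2, Theorem 4.2 holds with the bound $BK\cdot2^{d^\varepsilon}$.*

**Feedback from verified subtrees.** The NSR-gvs method of Sato & Sato (2025) prompts a model with high-scoring subtrees and random subtrees. We analyze a simplified loop with one of each. Start from the expression $0$, fix a step size $\eta$, and repeat:

1. Draw one of the $2d$ subtrees $\pm\eta x_j$ uniformly.
2. Add it to the retained expression and collect like terms.
3. Retain the result if its $R^2$ on the dataset is higher.

Finally, round each coefficient to the nearest integer. A shallow generator can perform step 2 without reading the data.

**Theorem 6.3.** *Suppose the data are sufficient. There is a step size $\eta=\Theta(d^{-\alpha-1/2})$ such that, for every $S$, this loop returns $e_S$ with probability $1-o(1)$ after $O(d^{2\alpha+3})$ rounds.*

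The loop is a form of randomized coordinate descent (Leventhal & Lewis, 2010), and its analysis is elementary. Its role is to complete the separation. Under the uniform prior, a verifier that only selects among independent samples needs exponentially many calls. A verifier whose verdict determines the next prompt needs polynomially many.

## 7. Conclusion

Assuming nonuniform $\mathsf{TC}^0\ne\mathsf{NC}^1$, constant-depth Transformers have a small repertoire on a task that is solvable in polynomial time. Independent sampling enlarges the bound only in proportion to its cost, while verified feedback removes the restriction.

The results have limits. They concern two specific families of expressions. The bound is subexponential rather than polynomial, and it does not say that incorrect outputs are copies. It also does not cover unrestricted chain of thought or numerical constant fitting, either of which can carry out least squares. Extending it to randomly generated nested expressions remains open.

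## A. Theoretical Background and Proofs

### A.1 Preliminaries

The class $\mathsf{TC}^0$ consists of languages with constant-depth, polynomial-size circuits of majority and Boolean gates. The class $\mathsf{NC}^1$ consists of languages with logarithmic-depth formulas over binary AND and NOT. We use four standard facts.

- **(F1)** Iterated addition, iterated multiplication, division and comparison of integers are in $\mathsf{TC}^0$ (Hesse et al., 2002).
- **(F2)** A threshold function of $N$ bits with real weights has an equivalent representation with integer weights of $O(N\log N)$ bits (Muroga et al., 1961). It is therefore in $\mathsf{TC}^0$.
- **(F3)** Any $N$ closed affine halfspaces of $\mathbb R^r$ produce at most $(N+1)^r$ membership patterns.
- **(F4)** A polynomial $R$ of degree at most $k$ satisfies Markov's inequality $\|R'\|\le(2k^2/a)\|R\|$, in the supremum norm on $[0,a]$.

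Call a formula *$m$-short* if every path in it has at most $\log_4(m/2)$ AND gates.

**Lemma A.1 (Barrington's construction for quaternions).** *For every $m$-short formula $F$, there are $4\times4$ orthogonal matrices $Q_1(z),\dots,Q_m(z)$, each depending on at most one input bit, with $Q_m(z)\cdots Q_1(z)=(-1)^{F(z)}I$.*

*Proof.* Suppose every path of $F$ has at most $t$ AND gates. For every purely imaginary unit quaternion $u$, we construct a word with product $u^{F(z)}$. It has at most $4^t$ letters, each a unit quaternion depending on one bit.

A variable needs one letter. For a negation, take the word for $-u$ and multiply its last letter on the right by $u$. For a conjunction, note that the commutator of $\mathbf i$ and $(\mathbf i+\mathbf j)/\sqrt2$ is $-\mathbf k$. All purely imaginary units are conjugate, so $u$ is a commutator of two of them. Take the commutator of the corresponding words for the two subformulas.

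Repeating the final word gives $u^{2F(z)}=(-1)^{F(z)}$. Represent quaternions by left multiplication on $\mathbb R^4$ and pad with identities. ∎

**Lemma A.2 (Interpolation).** *Let $c_j=a\sin^2\frac{(2j-1)\pi}{4k}$ for $1\le j\le k$, where $k\ge2$. Then $c_1\ge a/(4k^2)$ and $c_{j+1}-c_j\ge2a/k^2$. If nodes $\nu_j\in[0,a]$ satisfy $|\nu_j-c_j|\le a/(8k^3)$, their Lagrange polynomials satisfy*
$$\|\ell_j\|\le4k,\qquad\|\ell_j'\|\le8k^3/a.$$

*Proof.* The first claims follow from $\sin x\ge2x/\pi$ on $[0,\pi/2]$ and $c_{j+1}-c_j=a\sin\frac{j\pi}k\sin\frac\pi{2k}$.

Let $T_i$ be the Chebyshev polynomials shifted to $[0,a]$. The Lagrange polynomials of the nodes $c_j$ are $\frac1k\big(1+2\sum_{i=1}^{k-1}T_i(c_j)T_i\big)$, so their norms are at most $2$. For $\deg R<k$, (F4) gives
$$\|R\|\le2k\max_j|R(c_j)|\le2k\max_j|R(\nu_j)|+\tfrac12\|R\|.$$
Take $R=\ell_j$, and then apply (F4) again. ∎

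### A.2 Proof of Theorem 4.3

Throughout, $d$ is large. Set
$$r=\lfloor d^\delta\rfloor,\quad k=\big\lfloor r^{(\alpha-1)/(10\alpha+18)}\big\rfloor,\quad m=\lfloor k/2\rfloor,\quad a=k^{-10\alpha},\quad h=5\alpha ak^{-10}.$$
Then $m=d^{\Omega(1)}$, and
$$\sum_{i>r}i^{-\alpha}\le\frac{r^{1-\alpha}}{\alpha-1}\le\frac{ak^{-18}}{\alpha-1}\le hk^{-7}.\tag{1}$$

**Step 1 (selecting eigenvalues).** With $c_j$ as in Lemma A.2, let $i_j=\lceil c_j^{-1/\alpha}\rceil$, so that $k^{10}\le i_j\le4k^{12}$. Put
$$\mu_j=\lambda_{i_j},\qquad\nu_j^{(s)}=\lambda_{i_j+s}\quad(s=1,2,3),\qquad\nu_j=\nu_j^{(1)}.$$
By the mean value theorem, these numbers lie in $[c_j-h,c_j]$. Since $h=o(a/k^3)$, the $4k$ selected eigenvalues are distinct and at least $a/(5k^2)$. By (1), their indices are at most $r$.

Lemma A.2 applies to each of the three sets $\{\nu_j^{(s)}\}_j$. Write $\ell_j^{(s)}$ for their Lagrange polynomials and $\ell_j=\ell_j^{(1)}$. We also have
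$$h\ge\mu_j-\nu_j\ge\frac{\alpha\nu_j}{i_j+1}\ge\frac h{125k^4}.\tag{2}$$

For positive weights $w\in\mathbb R^k$, define
$$A(w)=\operatorname{diag}(\nu_1,\dots,\nu_k)+\sqrt w\sqrt w^{\top},\qquad\varphi_w(\zeta)=1-\sum_j\frac{w_j}{\zeta-\nu_j},$$
where square roots are taken entrywise. By the matrix determinant lemma, $A(w)$ has characteristic polynomial $\varphi_w(\zeta)\prod_j(\zeta-\nu_j)$. Partial fractions show that its eigenvalues are $\mu_1,\dots,\mu_k$ when
$$w_j=(\mu_j-\nu_j)\prod_{i\ne j}\frac{\nu_j-\mu_i}{\nu_j-\nu_i}.$$
Each factor in this product is $1+O(k^{-8})$. By (2), these initial weights lie in $[3hk^{-5},2h]$.

**Step 2 (a sequence of spectra).** We process $\lambda=\lambda_d,\lambda_{d-1},\dots,\lambda_{r+1}$ in turn. Given the current weights $w$, let
$$\theta=\lambda\varphi_w(0),\qquad\widetilde w_j=w_j(1-\lambda/\nu_j)+\theta\,\ell_j(0).\tag{3}$$
In the current spectrum, replace $\lambda$ by $0$, and replace the eigenvalues of $A(w)$ by those of $A(\widetilde w)$. Continue with the weights $\widetilde w$.

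The weights always remain in $[2hk^{-5},3h]$. Indeed, while they do, $\sum_jw_j/\nu_j\le15hk^3/a\le1$. Hence $0<\theta\le2\lambda$ and $|\widetilde w_j-w_j|\le9k\lambda$. By (1), the total change in any weight is at most $9hk^{-6}\le hk^{-5}$, which proves the claim by induction.

The final spectrum $\Lambda'$ has $r$ nonzero eigenvalues, all at most $1$. Define $X'$ as in Section 3.2 with this spectrum. Steps 3 to 5 embed an arbitrary $m$-short formula into any one of the replacements above.

**Step 3 (one replacement is a sign change).** Fix a replacement. Put $\nu_0=0$ and $\Delta_0=\operatorname{diag}(\sqrt{\nu_0},\dots,\sqrt{\nu_k})$. Define
$$u^+=\Big(\sqrt\theta,\ \big(\sqrt{w_j(1-\lambda/\nu_j)}\big)_{j=1}^k\Big),\qquad u^-=\Big(0,\ \big(\sqrt{\widetilde w_j}\big)_{j=1}^k\Big).$$
These vectors are real, since $w_j(1-\lambda/\nu_j)\ge w_j-\lambda\ge hk^{-5}$. Comparing residues and values at infinity gives
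$$\Big(1-\frac\lambda\zeta\Big)\varphi_w(\zeta)=1-\sum_{j=0}^k\frac{(u_j^+)^2}{\zeta-\nu_j}.$$
Thus $\Delta_0^2+u^+u^{+\top}$ has spectrum $\{\lambda\}\cup\operatorname{spec}A(w)$. By inspection, $\Delta_0^2+u^-u^{-\top}$ has spectrum $\{0\}\cup\operatorname{spec}A(\widetilde w)$.

Write $u^\pm=f\pm g$. For every polynomial $R$ of degree less than $k$, (3) gives
$$4\,g^\top R(\Delta_0^2)f=\sum_{j=0}^k\big((u_j^+)^2-(u_j^-)^2\big)R(\nu_j)=\theta\Big(R(0)-\sum_{j=1}^k\ell_j(0)R(\nu_j)\Big)=0.\tag{4}$$
Moreover, $f_0^2\le\lambda/2$, and $hk^{-5}\le f_j^2\le3h$ for $j\ge1$.

**Step 4 (four copies of a path).** Lemma A.1 acts in four dimensions, so we build three more blocks with the same low moments. For $s=1,2,3$ and $1\le i\le k$, let
$$\rho_i^{(s)}=\sum_{j=0}^kf_j^2\,\ell_i^{(s)}(\nu_j).$$
For $j\ge1$, Lemma A.2 gives $|\ell_i^{(s)}(\nu_j)-\mathbb 1[i=j]|\le8k^3h/a=O(k^{-7})$. Therefore
$$\rho_i^{(s)}\ge hk^{-5}-2k\lambda-3hk\cdot O(k^{-7})>0.$$
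Let $\Delta_s=\operatorname{diag}\big(\sqrt{\nu_i^{(s)}}\big)_i$ and $f^{(s)}=\sqrt{\rho^{(s)}}$, and put $f^{(0)}=f$. Lagrange interpolation yields
$$f^{(s)\top}R(\Delta_s^2)f^{(s)}=f^\top R(\Delta_0^2)f\qquad(\deg R<k).\tag{5}$$

In each block $s\in\{0,1,2,3\}$, apply Gram–Schmidt separately to the two sequences
$$\big(\Delta_s^{2t-2}f^{(s)}\big)_{t=1}^m\qquad\text{and}\qquad\big(\Delta_s^{2t-1}f^{(s)}\big)_{t=1}^m.$$
Call the results $v_t^{(s)}$ and $\bar v_t^{(s)}$. Each sequence is linearly independent, because $f^{(s)}$ is nonzero at $k$ distinct positive nodes.

By construction, $\Delta_sv_t^{(s)}$ lies in the span of $\bar v_1^{(s)},\dots,\bar v_t^{(s)}$. For $t<m$, the vector $\Delta_s\bar v_t^{(s)}$ lies in the span of $v_1^{(s)},\dots,v_{t+1}^{(s)}$. Hence the only possibly nonzero entries of $\Delta_s$ between these two systems are
$$\beta_t=\bar v_t^{(s)\top}\Delta_sv_t^{(s)},\qquad\gamma_t=\bar v_t^{(s)\top}\Delta_sv_{t+1}^{(s)}.$$
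These entries are determined by the moments (5) of degree at most $2m-1<k$. They therefore do not depend on $s$.

Let $\Delta=\Delta_0\oplus\dots\oplus\Delta_3$, and regard all the vectors above as elements of $\mathbb R^{4k+1}$. Let $V_t$ have the four columns $v_t^{(s)}$, and let $W_t$ have the four columns $\bar v_t^{(s)}$. We have shown that
$$\Delta=\Delta_{\mathrm{rest}}+\sum_{t\le m}\beta_tW_tV_t^\top+\sum_{t<m}\gamma_tW_tV_{t+1}^\top,\tag{6}$$
where $\Delta_{\mathrm{rest}}V_t=0$ for $t\le m$, and $W_t^\top\Delta_{\mathrm{rest}}=0$ for $t<m$.

**Step 5 (embedding a formula).** Given an $m$-short formula $F$, take the matrices $Q_t(z)$ from Lemma A.1 and define
$$\Delta(z)=\Delta+\sum_{t\le m}\beta_tW_t(Q_t(z)-I)V_t^\top,\qquad M(z)=\begin{pmatrix}u^{+\top}\\ \Delta(z)\end{pmatrix}.$$
Every entry of $M(z)$ is an affine function of the bits $z$.

To find its singular values, put $G_t=Q_m\cdots Q_t$ and $G_{m+1}=I$. The matrices
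$$U=I+\sum_{t\le m}V_t(G_t-I)V_t^\top,\qquad\bar U=I+\sum_{t<m}W_t(G_{t+1}-I)W_t^\top$$
are orthogonal. They are used only in the analysis. We have $\bar U\Delta_{\mathrm{rest}}U^\top=\Delta_{\mathrm{rest}}$, $G_{t+1}Q_tG_t^\top=I$ and $G_{t+1}G_{t+1}^\top=I$. By (6), it follows that $\bar U\Delta(z)U^\top=\Delta$, and so
$$U\,M(z)^\top M(z)\,U^\top=\Delta^2+(Uu^+)(Uu^+)^\top.$$

The vector $f$ lies in the range of $V_1$, so $Uf=(-1)^{F(z)}f$. By (4), $g$ is orthogonal to the range of every $V_t$, so $Ug=g$. Thus $Uu^+=u^+$ when $F(z)=0$, and $Uu^+=-u^-$ when $F(z)=1$.

Blocks $1,2,3$ supply the eigenvalues $\nu_j^{(s)}$, which no replacement changes. Append to $M(z)$ a diagonal block containing the square roots of all other unchanged eigenvalues, including zeros. This gives a $(d+1)\times d$ matrix $\widehat M(z)$ that is affine in $z$. By Step 3, the spectrum of $\widehat M(z)^\top\widehat M(z)$ is the one before the replacement if $F(z)=0$, and the one after it if $F(z)=1$.

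**Step 6 (threshold circuit construction).** Draw a standard Gaussian $n\times(d+1)$ matrix $G$, a Haar orthogonal matrix $O$, and label noise $\boldsymbol\xi$. Set
$$X(z)=G\,\widehat M(z)\,O,\qquad\mathbf y(z)=X(z)\mathbf 1_S+\boldsymbol\xi.$$
By Haar invariance, this pair has exactly the law of Section 3.2 for the spectrum selected by $F(z)$.

For fixed $G,O,\boldsymbol\xi$, every entry is affine in $z$. Its stored value is determined by comparisons with $2^{2b+1}=\operatorname{poly}(d)$ thresholds. By (F2), constant-depth, polynomial-size threshold circuits compute the stored dataset exactly from $z$.

**Step 7 (contradiction).** Suppose the theorem fails for some $C$. Then, for every large $d$, some $S$ and $T$ have advantage greater than $d^{-C}$. There are at most $d$ replacements, so $T$ has advantage at least $d^{-C-1}$ across one of them.

Take any language in $\mathsf{NC}^1$ and an input length $n_0$. Since $m=d^{\Omega(1)}$, its formula $F$ is $m$-short for some large $d=\operatorname{poly}(n_0)$. Run $T$ on $\lceil2(n_0+2)d^{2C+2}\rceil$ independent copies of Step 6 for that replacement. Compare the fraction accepted with the midpoint of the two acceptance probabilities.

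By Hoeffding's inequality, this computes $F(z)$ with error probability below $2^{-n_0}$ for each $z$. Hence one choice of the randomness works for every $z$. Fixing it gives a $\mathsf{TC}^0$ circuit for $F$. This contradicts Assumption 3.2. ∎

### A.3 The Repertoire Bound and Its Consequences

*Proof of Theorems 4.2 and 6.2.* Theorem 4.2 is the case with no hint and no trace, so we prove Theorem 6.2. We may assume $\varepsilon<1$ and $BK\le2^d$. Define the test
$$T_S(\mathcal D)=\mathbb 1\big[q(\tau_S(\mathcal D),\operatorname{seq}(e_S)\mid h(S),\mathcal D)\ge1/B\big].$$

**Step 1 (teacher forcing).** For fixed $S$, a circuit first computes the trace. It then evaluates all next-token probabilities in parallel, multiplies them, and compares the product with $1/B$. By (F1), $T_S$ has constant depth and polynomial size, with bounds independent of $S$ and $B$.

**Step 2 (replacing the inputs).** Apply Theorem 4.3 with $\delta=\varepsilon/2$ and a sufficiently large $C$. For infinitely many $d$, every $S$ in the repertoire satisfies $\Pr[T_S(\mathcal D'_S)=1]\ge d^{-c}/2$.

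**Step 3 (counting).** Fix $X'$ and the noise, and use them for all $S$. The unrounded label vectors lie in an affine space of dimension at most $r=\lfloor d^\delta\rfloor$. By (F3), the datasets $\mathcal D'_S$ take at most
$$N_{\mathrm{data}}=(n2^{2b+1}+1)^r=2^{O(d^\delta\log d)}$$
values. For a given dataset and hint, at most $B$ complete outputs have probability at least $1/B$. Distinct targets give distinct outputs. Therefore
$$\sum_ST_S(\mathcal D'_S)\le BKN_{\mathrm{data}}.$$
Taking expectations and using Step 2, the repertoire has size at most $2d^cBKN_{\mathrm{data}}$. For large $d$, this is at most $BK2^{d^\varepsilon}$. ∎

*Proof of Corollary 4.4.* Let $L(S)$ be the expected loss on target $S$. Suppose $L(S)\le t$ for an integer $1\le t\le d$. By Markov's inequality for random variables, the loss is at most $t+1$ with probability at least $1/(t+1)\ge d^{-2}$. Thus $S\in\operatorname{Rep}(2^{t+1},2)$.

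Apply Theorem 4.2 with $\varepsilon/2$, and group the targets by their loss. Targets with $L(S)>d$ contribute at most $1$ to the following sum, so
$$Z:=\sum_S2^{-L(S)}\le1+\sum_{t=1}^d2^{-(t-1)}2^{t+1}2^{d^{\varepsilon/2}}\le2^{d^\varepsilon}.$$
Gibbs' inequality gives $\mathbb E_pL(S)\ge H(p)-\log_2Z$. ∎

*Proof of Corollary 5.2.* Let $B'=B\lceil2d^c\rceil$. The probability of recovering $S$ is at most
$$\Pr\big[q(\operatorname{seq}(e_S)\mid\mathcal D_S)\ge1/B'\big]+d^{-c}/2.$$
Every target recovered with probability at least $d^{-c}$ therefore lies in $\operatorname{Rep}(B',c+1)$. Theorem 4.2 with $\varepsilon/2$ bounds their number by $B2^{d^\varepsilon}$. Those outside $E$ each have prior mass at most $\max_{S\notin E}p(S)$. All remaining targets together contribute at most $d^{-c}$ to the recovery probability. ∎

### A.4 Proof of Theorem 6.1

Let $\kappa=\lfloor d^{1/4}\rfloor$, let $B$ be the beam width, and let $J$ be a constant chosen below. Ties in the beam are broken lexicographically.

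**Step 1 (truncation).** After $2J$ decoding steps, list the sets of variables of those beam entries that name exactly $J$ distinct variables. There are at most $B$ listed sets. If the search succeeds, one of them is contained in $S$.

Each decoding step scores and ranks polynomially many candidates. By (F1), the list is therefore computed in $\mathsf{TC}^0$. Applying Theorem 4.3 with $\delta=1/8$, we may replace $\mathcal D_S$ by $\mathcal D'_S$ at a cost of $d^{-c-1}$ in probability.

**Step 2 (reduction to $r$ measurements).** Let $A\in\mathbb R^{r\times d}$ and $G\in\mathbb R^{n\times r}$ be independent standard Gaussian matrices. Let $\Lambda_+$ be the diagonal matrix of the nonzero eigenvalues in $\Lambda'$. We can write
$$X'=MA,\qquad M=G\Lambda_+^{1/2}(AA^\top)^{-1/2}.$$
Standard Gaussian tail bounds give $\|M\|\le nd$, except with probability $e^{-\Omega(d)}$.

Put $\sigma_0=\sigma/(nd)$ and $v=A\mathbf 1_S+\sigma_0\zeta$, where $\zeta$ is standard Gaussian. When $\|M\|\le nd$, the labels can be generated by adding Gaussian noise of covariance $\sigma^2I-\sigma_0^2MM^\top$ to $Mv$. Declare the list empty in the other case. The list is then a randomized function of $(A,v)$ alone.

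**Step 3 (second moment).** Let $\mathbb Q$ be the law under which $v\sim\mathcal N(0,(\kappa+\sigma_0^2)I_r)$ is independent of $A$. Let $L_S$ be the density of $(A,v)$ given $S$, relative to $\mathbb Q$. As in Reeves et al. (2019),
$$\mathbb E_{\mathbb Q}[L_SL_{S'}]=\Big(1-\frac{|S\cap S'|}{\kappa+\sigma_0^2}\Big)^{-r}.\tag{7}$$
To verify this, expand the density ratio of one row in normalized Hermite polynomials using Mehler's formula. Orthogonality gives $\sum_{j\ge0}\big(\frac\kappa{\kappa+\sigma_0^2}\big)^j\big(\frac{|S\cap S'|}\kappa\big)^j$, and the $r$ rows are independent.

For a set $I$ of size $J$, let $\bar L_I$ be the average of $L_S$ over $S\supseteq I$. Two independent such sets overlap in $J+Y$ elements, where
$$\Pr[Y\ge j]\le(\kappa^2/d)^j\le d^{-j/2}.$$
If $J+Y\le\kappa/2$, then (7) is at most $e^{2r(J+Y)/\kappa}\le e^{J+Y}$. The opposite event has probability $d^{-\Omega(\kappa)}$, and on it (7) is at most $(1+\kappa/\sigma_0^2)^r=d^{O(r)}$. Since $r=o(\kappa)$, we obtain $\mathbb E_{\mathbb Q}\bar L_I^2\le3e^J$ for large $d$.

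**Step 4 (bounding the list).** By Cauchy–Schwarz, the probability that a listed set is contained in $S$ is at most
$$\Big(\frac\kappa d\Big)^J\sum_I\mathbb E_{\mathbb Q}\big[\bar L_I\,\mathbb 1[I\text{ is listed}]\big]\le d^{-3J/4}\sqrt{3e^Jd^JB}=O\big(\sqrt B\,d^{-J/4}\big).$$
Since $B$ is polynomial, a sufficiently large constant $J$ makes the total probability at most $d^{-c}$. ∎

### A.5 Proof of Theorem 5.3

Identify the inputs with a uniform matrix $A\in\mathbb F_P^{n\times d}$. The labels are an entrywise function of $A\mathbf 1_S$.

Let $r=\lfloor d^\delta\rfloor$. Draw the rank of a uniform matrix, and subtract $4$ repeatedly until it is at most $r$. Let $A'$ be a uniform matrix of the resulting rank. For fixed $A'$, there are at most $P^r$ label vectors. By Appendix A.3, it suffices to prove the analogue of Theorem 4.3 for $A'$.

By averaging and the triangle inequality, a circuit with advantage $d^{-C}$ gives advantage at least $d^{-C-1}$ between uniform matrices of ranks $t$ and $t-4$, for some $r<t\le\min(n,d)$.

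Put $m=\lfloor r/5\rfloor$. For an $m$-short formula $F$, Barrington (1989) gives $m$ permutations $\pi_j(z)$ of $[5]$, each depending on one bit. Their product is the identity when $F(z)=0$ and a five-cycle when $F(z)=1$. The permutation $(j,i)\mapsto(j+1,\pi_j(i))$ of $\mathbb Z_m\times[5]$ accordingly has five cycles or one. Its matrix $\Pi(z)$ is affine in $z$.

Delete the first row and column of $I-\Pi(z)$. Each intact cycle contributes one to the nullity, while the broken cycle gives an invertible triangular block. The resulting square matrix has size $5m-1$ and nullity $4$ or $0$. Pad it with an identity block of size $t-5m+1$, and then with zeros, to an $n\times d$ matrix. Its rank is $t-4$ when $F(z)=0$ and $t$ when $F(z)=1$.

Multiplying on both sides by independent uniform invertible matrices makes it uniform of that rank. For fixed multipliers, the entries and their sums over $S$ are affine in $z$ modulo $P$. Thus the dataset is computed in $\mathsf{TC}^0$, and Step 7 of Appendix A.2 applies. ∎

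### A.6 Memorization and Verified Subtrees

Let $(\widetilde X,\widetilde{\mathbf y})$ be the stored data. Put
$$\widehat\Sigma=\tfrac1n\widetilde X^\top\widetilde X,\qquad g=\tfrac1n\widetilde X^\top(\widetilde{\mathbf y}-\widetilde X\mathbf 1_S),\qquad\mu=\tfrac12d^{-\alpha}.$$
For sufficient data and every $S$, with probability $1-o(1)$,
$$\mu I\preceq\widehat\Sigma\preceq2I,\qquad\|g\|\le\mu/8.\tag{8}$$
Indeed, before rounding, the expected squared Frobenius error of the sample covariance is at most $2d^2/n$. Also, $\mathbb E\|X^\top\boldsymbol\xi/n\|^2\le\sigma^2d/n$. Both quantities are $o(\mu^2)$. With probability $1-o(1)$, all inputs, labels and noise values have magnitude at most $d$, so nothing is clipped. Rounding then changes $\widehat\Sigma$ and $g$ by $O(d^{5/2}2^{-b})=o(\mu)$ in norm.

Assume (8), and let $v^*$ be the least-squares solution. The excess mean squared error of coefficients $v$ is
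$$\mathcal E(v)=(v-v^*)^\top\widehat\Sigma(v-v^*).$$
Since $v^*-\mathbf 1_S=\widehat\Sigma^{-1}g$, we have $\|v^*-\mathbf 1_S\|\le1/8$ and $\mathcal E(\mathbf 1_S)\le\mu/64$.

*Proof of Proposition 5.1.* Every other Boolean vector is at distance at least $7/8$ from $v^*$, so its excess error is at least $49\mu/64$. Thus $e_S$ has the smallest squared error among all targets. By (F1), a threshold circuit can evaluate every member of $E$, select the best, and look up its next token. ∎

*Proof of Theorem 6.3.* With probability $1-o(1)$ the stored labels are not all equal, and then increasing $R^2$ is equivalent to decreasing $\mathcal E$. Put $\gamma=\mu/(4\sqrt d)$, and let $\eta$ be the power of two in $(\gamma/4,\gamma/2]$.

Suppose $\mathcal E(v)>\mu/16$. Then
$$\|\widehat\Sigma(v-v^*)\|^2\ge\mu\,\mathcal E(v)>\mu^2/16,$$
so some coordinate of $\widehat\Sigma(v-v^*)$ has magnitude at least $\gamma$. One of the $2d$ proposals therefore decreases $\mathcal E$ by at least $2\eta\gamma-2\eta^2\ge\gamma^2/4$.

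The error never increases, and $\mathcal E(0)\le3d$. Hence at most $12d/\gamma^2=768\,d^{2\alpha+2}$ such decreases can occur. Until $\mathcal E(v)\le\mu/16$, each round produces one with conditional probability at least $1/(2d)$. By a Chernoff bound, this level is reached within $\lceil4000\,d^{2\alpha+3}\rceil$ rounds with probability $1-o(1)$.

From then on, $\|v-\mathbf 1_S\|\le1/4+1/8<1/2$. Rounding the coefficients returns $e_S$. ∎
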